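\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\cA}{\mathcal A}
\newcommand{\av}[1]{\langle #1\rangle_d}

\begin{document}

\title{Sharp Sub-Window Thresholds for Learning Error Propagation in Multi-Stage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-stage artificial intelligence system, errors at one stage can trigger errors at the next. Pan et al.\ (2026) fit a point process model of this effect by cutting a record of length $T$ into sub-windows of length $d$ and maximizing a composite likelihood. They establish consistency in an iterated limit, under identification and envelope conditions that are assumed. We determine how long the sub-windows must be, both for their estimator and for the class of all estimators that ignore the order of the sub-windows. At every positive parameter value, their estimator is consistent if and only if $d\to\infty$, and efficient if and only if $d/\sqrt T\to\infty$. We lower both thresholds. A closed-form estimator is consistent whenever $Td^3\to\infty$, so the sub-windows may even shrink. A projected-score estimator is asymptotically normal at rate $\sqrt T$ for every fixed $d$, and is efficient whenever $d\to\infty$, however slowly. The new thresholds are optimal in the class. Unless $Td^3\to\infty$, no member is consistent throughout a model with three modules. Unless $d\to\infty$, no member is efficient at any parameter value, and the smallest excess variance of a regular member has exact order $1/d$.
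\end{abstract}

\section{Introduction}

The perception system of an autonomous vehicle passes information through a chain of stages, such as sensing, detection and localization. A module may fail by itself, or because it received faulty input. The second mechanism is called error propagation (EP), and an error log does not show which of the two was at work. \citet{pan24} describe such logs by a mutually exciting point process in which each stage excites the next.

To fit this model to long records, \citet{pan26} divide $[0,T)$ into $K$ sub-windows of length $d$ and discard all propagation across their boundaries. They maximize the resulting criterion by a composite likelihood expectation--maximization (CLEM) algorithm. Their main theorem has two parts. For fixed $d$, the estimator converges to a pseudo-true value $\theta_d$ as $K\to\infty$, provided that the expected score has a unique zero and the likelihood derivatives have suitable envelopes. Under a further identification condition, $\theta_d$ tends to the true value as $d\to\infty$. Three questions remain.
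\begin{enumerate}
\item[(1)] \textit{Bias question: what does cutting the record cost?} An iterated limit gives no rate, no limit law, and no rule relating $d$ to $T$.
\item[(2)] \textit{Construction question: can the same sub-windows be used better?} Short sub-windows are the purpose of the method, but they also cause its bias.
\item[(3)] \textit{Optimality question: when is the information really lost?} The failure of one criterion does not show that every use of the sub-windows must fail.
\end{enumerate}

For the bias question, the benchmark is the theory of the full likelihood \citep{ogata,cy}. The closest result on blocks is due to \citet{cp}. They average blockwise maximum likelihood estimators of a univariate Hawkes process with time-varying parameters, also ignoring excitation from earlier blocks. With about $n$ events, their bias is of the order of the inverse block size, so it is negligible only for blocks larger than $\sqrt n$. Our first theorem finds the corresponding threshold for the pooled criterion of CLEM.

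For the construction question, the bias correction of \citet{cp} allows blocks larger than $n^{1/3}$, and they indicate that higher-order corrections lower the exponent. The split data likelihood of \citet{ryden}, see also \citet{adt}, is consistent at a fixed block length. It uses the exact marginal law of a block, which here requires integrating out the unobserved past. Pair statistics avoid that integral \citep{guan,bm}, but are in general inefficient.

For the optimality question, \citet{dk} compute the efficiency loss of predictable estimating equations for Hawkes processes with compact memory. Their equations see the history that drives the intensity, and their efficiency bound concerns that class of equations. \citet{hn} and \citet{roos} show that independent observations whose order has been erased are close to an i.i.d.\ sample. Our sub-windows are dependent, and we have not found a lower bound for this model that covers all symmetric functions of them.

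This paper answers the three questions. We call an estimator \emph{order-free} if permuting the sub-windows does not change it. The contributions are the following.
\begin{itemize}
\item \textbf{An exact limit theory for CLEM}, with no identification or envelope hypothesis and along arbitrary sequences $(K,d)$ (Theorem~\ref{t1}).
\item \textbf{The consistency threshold $Td^3\to\infty$}, attained in closed form and shown to be necessary, in the worst case, for all order-free estimators (Theorem~\ref{t2}).
\item \textbf{The efficiency threshold $d\to\infty$}, attained by two scoring steps and shown to be necessary for all order-free estimators (Theorem~\ref{t3}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Conditions on the Sub-Window Length: Existing vs.\ New Results}\label{tab}
\begin{tabular}{l|l|l}
\hline\hline
 & \textbf{Consistency} & \textbf{Efficiency}\\ \hline
CLEM, \citet{pan26} & $K\to\infty$, then $d\to\infty$; conditional & not treated\\
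CLEM, this paper & iff $d\to\infty$ & iff $d\gg T^{1/2}$\\
Best order-free estimator & iff $d\gg T^{-1/3}$ (worst case) & iff $d\to\infty$\\
\hline\hline
\end{tabular}
\end{table}

Table~\ref{tab} collects these conditions. The lower bounds concern information and not computing time: if the order is kept, the full likelihood can be evaluated in linear time \citep{ozaki}. Section~\ref{meth} defines the estimators and states the theorems. Section~\ref{case} works through an example, and Section~\ref{concl} concludes. All proofs are in the appendices.

\section{Methodology}\label{meth}

\subsection{Model Formulation}

The system has finitely many stages, each with finitely many modules. The likelihood separates over modules, and a first-stage rate is estimated by its event count divided by $T$. We therefore fix one module beyond the first stage. Let $N$ be its error process, and let $N_1,\dots,N_M$ be those of its \emph{parents}, the modules of the preceding stage. With $\theta=(\mu,\alpha_1,\dots,\alpha_M,\beta_1,\dots,\beta_M)$, its intensity is
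\begin{equation}\label{model}
\lambda_\theta(t)=\mu+\sum_{j=1}^M\ \sum_{u\in N_j,\ u<t}\alpha_je^{-\beta_j(t-u)} .
\end{equation}
\begin{itemize}
\item \textbf{Assumption 1.} There are no events before time $0$. The first-stage modules are independent homogeneous Poisson processes. Given all earlier stages, the modules of a later stage are independent Poisson processes with intensities of the form \eqref{model}.
\item \textbf{Assumption 2.} All true parameters are positive.
\end{itemize}
Assumption 1 is the model of \citet{pan26}. Some form of Assumption 2 is needed, since $\beta_j$ is not identifiable when $\alpha_j=0$. Decay rates may coincide.

The true value is $\theta_0$, and an omitted subscript $\theta$ means $\theta_0$. We write $\PP,\E$ for the law of the data and $\PP_*,\E_*$ for its stationary version on $\mathbb R$. The stationary rates of $N$ and $N_j$ are $\nu$ and $\nu_j$. Limits are taken along an arbitrary sequence of pairs $(K,d)$ with $T=Kd\to\infty$.

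\subsection{Model Estimation}

\subsubsection{Likelihood and Composite Likelihood}

The log-likelihood of the module, its score, and the Fisher information per unit time are
\[
\ell(\theta)=\int_0^T\log\lambda_\theta\,dN-\int_0^T\lambda_\theta\,dt,\qquad
\dot\ell=\nabla\ell(\theta_0),\qquad
I=\E_*\frac{\nabla\lambda(0)\nabla\lambda(0)^\top}{\lambda(0)} .
\]
Put $a_k=(k-1)d$ and $W_k=[a_k,a_k+d)$. For $t\in W_k$, let $\bl_\theta(t)$ be \eqref{model} with the sum restricted to $u\ge a_k$. The remainder $r_\theta=\lambda_\theta-\bl_\theta\ge0$ is the \emph{inherited intensity}. The CLEM estimator $\hat\theta$ is any maximizer of
\[
\ell_{CL}(\theta)=\int_0^T\log\bl_\theta\,dN-\int_0^T\bl_\theta\,dt
\]
over a compact box $\Theta\subset(0,\infty)^{2M+1}$ with $\theta_0$ in its interior. For $K=1$ it is the maximum likelihood estimator.

\begin{itemize}
\item \textbf{Definition 1.} Let $X_k$ list the events of all modules in $W_k$, with times measured from $a_k$. A statistic is \emph{order-free} if it is a symmetric function of $X_1,\dots,X_K$.
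\item \textbf{Definition 2.} An estimator $\theta_T$ is \emph{efficient} if $\sqrt T(\theta_T-\theta_0)=I^{-1}\dot\ell/\sqrt T+o_p(1)$.
\end{itemize}
The order-free class contains CLEM, the split data likelihood, every estimator based on a sum $\sum_kg(X_k,\theta)$, and all averages or medians of blockwise estimates, with or without bias correction. By Theorem~\ref{t1} with $K=1$, efficiency means first-order equivalence to maximum likelihood.

\subsubsection{Pair Estimator}

The density of pairs formed by an event of $N_j$ and an event of $N$ is singular at lag zero. Its value jumps by $\nu_j\alpha_j$ and its slope by $-\nu_j\alpha_j\beta_j$, and both jumps are visible inside arbitrarily short sub-windows. To extract them, put $\eta=\min(d/2,T^{-1/5})$, and let
\[
\phi_0(x)=\operatorname{sgn}(x)(4-6|x|),\qquad \phi_1(x)=6-12|x|
\]
on $[-1,1]$, with both functions zero elsewhere. Define
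\[
A_{ji}=\frac1{T\eta}\sum_{k=1}^K\ \sum_{t\in N\cap W_k}\ \sum_{u\in N_j\cap W_k}\frac{\phi_i((t-u)/\eta)}{1-|t-u|/d},\qquad i=0,1 .
\]
Let $\hat\nu$ and $\hat\nu_j$ be the event counts divided by $T$. The \emph{pair estimator} $\tilde\theta$ is
\begin{equation}\label{pair}
\tilde\alpha_j=\frac{A_{j0}}{\hat\nu_j},\qquad
\tilde\beta_j=\frac{A_{j1}}{\eta A_{j0}},\qquad
\tilde\mu=\hat\nu-\sum_j\frac{\hat\nu_j\tilde\alpha_j}{\tilde\beta_j}.
\end{equation}

\subsubsection{Projected Estimator}

The inherited intensity cannot be computed from one sub-window, but it lies in a known space of finite dimension. Let $\mathcal V_\beta$ be the space of solutions of $\prod_j(\partial_x+\beta_j)^2f=0$. It contains $e^{-\beta_jx}$ and $xe^{-\beta_jx}$. Hence, as functions of $x=t-a_k$ on $W_k$, both $r_\theta$ and the coordinates of $\nabla r_\theta$ belong to $\mathcal V_\beta$. We remove this space from the score, following the treatment of nuisance parameters by \citet{neyman}.

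Consider the $2M$ exponentials with decay rates $\beta_1,\beta_1,\dots,\beta_M,\beta_M$. Let the $i$th coordinate of $\mathbf e_\beta(x)$ be the convolution on $[0,\infty)$ of the first $i$ of them. It vanishes to exact order $i-1$ at $0$, so these coordinates form a basis of $\mathcal V_\beta$ even when decay rates coincide. On $W_k$, write $\mathbf e=\mathbf e_\beta(t-a_k)$ and set
\[
G_k=\int_{W_k}\frac{\mathbf e\mathbf e^\top}{\bl_\theta}\,dt,\qquad
B_k=\int_{W_k}\frac{\nabla\bl_\theta\,\mathbf e^\top}{\bl_\theta}\,dt,\qquad
H_\theta=\frac{\nabla\bl_\theta-B_kG_k^{-1}\mathbf e}{\bl_\theta}.
\]
By construction $\int_{W_k}H_\theta\mathbf e^\top dt=0$. Put
\[
U(\theta)=\int_0^TH_\theta\,(dN-\bl_\theta\,dt),\qquad
\hat J(\theta)=\int_0^TH_\theta H_\theta^\top\bl_\theta\,dt .
\]
The \emph{projected estimator} $\check\theta$ is obtained from $\tilde\theta$ by two scoring steps in the manner of \citet{lecam}:
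\begin{equation}\label{step}
\theta\longmapsto\theta+\hat J(\theta)^{-1}U(\theta).
\end{equation}
If \eqref{pair} or \eqref{step} is undefined or leaves the positive orthant, we return an arbitrary fixed value. Both estimators are order-free, and neither requires a numerical maximization.

\subsection{Statistical Properties}

For a process $\xi_t$, write $\av\xi=d^{-1}\int_0^d\E_*\xi_t\,dt$. Let $\lambda^\circ$ be \eqref{model} restricted to $u\ge0$, and let $r^\circ=\lambda-\lambda^\circ$. Define
\[
L_d(\theta)=\av{\lambda\log\bl_\theta-\bl_\theta},\qquad
b=\int_0^\infty\E_*\Big[\frac{\nabla\lambda^\circ(t)}{\lambda^\circ(t)}\,r^\circ(t)\Big]dt .
\]
The first coordinate of $b$ is $b_1=\int_0^\infty\E_*[r^\circ/\lambda^\circ]\,dt>0$, so $b\neq0$.

\begin{theorem}[Limit theory of CLEM]\label{t1}
The matrix $I$ is positive definite, and the following hold.
\begin{enumerate}
\item[(a)] $\hat\theta\to\theta_0$ in probability if and only if $d\to\infty$.
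\item[(b)] For all large $d$, $L_d$ has a unique maximizer $\theta_d$ on $\Theta$, and
$\theta_d=\theta_0+I^{-1}b/d+O(d^{-2})$.
\item[(c)] If $d\to\infty$, then $\sqrt T(\hat\theta-\theta_d)=I^{-1}\dot\ell/\sqrt T+o_p(1)\Rightarrow\mathcal N(0,I^{-1})$.
\end{enumerate}
Consequently $\hat\theta$ is efficient if and only if $d/\sqrt T\to\infty$.
\end{theorem}

The next theorem shows that consistency is possible with far shorter sub-windows, and identifies where it ends.

\begin{theorem}[Consistency threshold]\label{t2}\leavevmode
\begin{enumerate}
\item[(a)] If $Td^3\to\infty$, then $\tilde\theta-\theta_0=O_p\big((Td^3)^{-1/2}+T^{-1/5}\big)$, uniformly over compact sets of positive system parameters.
\item[(b)] Consider two first-stage modules with a fixed common rate, feeding one module with fixed $\mu$. Fix a compact interval $\mathcal B\subset(0,\infty)$. Let $Q$ and $Q'$ be the laws of the unordered collection $\{X_1,\dots,X_K\}$ under $(\mu,\alpha,\alpha,\beta_1,\beta_2)$ and $(\mu,\alpha,\alpha,\beta_2,\beta_1)$. There is $C$ such that, for all $\alpha\in(0,1]$, $\beta_1,\beta_2\in\mathcal B$ and $d\le T^{-1/5}$,
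\begin{equation}\label{tv}
\operatorname{TV}(Q,Q')\le C\big(\sqrt\alpha+\alpha|\beta_1-\beta_2|\sqrt{Td^3}+T^{-1/5}\big).
\end{equation}
Hence, unless $Td^3\to\infty$, no order-free estimator is consistent at every parameter value of this system.
\end{enumerate}
\end{theorem}

Taking $\alpha$ small and $|\beta_1-\beta_2|=(Td^3)^{-1/2}$ in \eqref{tv} also shows that, for this system, the rate in (a) cannot be improved uniformly when $T^{-1/3}\ll d\le T^{-1/5}$.

For the last theorem, put $J_d=\av{HH^\top\bl}$, $\Sigma_d=\av{HH^\top\lambda}$ and $V_d=J_d^{-1}\Sigma_dJ_d^{-1}$. As usual, $\theta_T$ is \emph{regular} if $\sqrt T(\theta_T-\theta_0)-h$ has a limit law under $\theta_0+h/\sqrt T$ that is the same for all $h$.

\begin{theorem}[Efficiency threshold]\label{t3}
Fix any system, any positive parameter values and any $d_0>0$. There are $c,C>0$, independent of $K$ and $d$, such that the following hold.
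\begin{enumerate}
\item[(a)] If $d\ge d_0$, then $V_d$ is well defined and positive definite, $\|V_d-I^{-1}\|\le C/d$, and
\[
V_d^{-1/2}\sqrt T(\check\theta-\theta_0)\Rightarrow\mathcal N(0,\mathrm{Id}).
\]
The estimator $\check\theta$ is regular if $d$ is fixed, and efficient if $d\to\infty$.
\item[(b)] For all $d>0$ and $T\ge2(1+d)$, every order-free statistic $Z$ satisfies
\begin{equation}\label{loss}
\E\big|Z-I^{-1}\dot\ell/\sqrt T\big|^2\ge\frac c{1+d}.
\end{equation}
No order-free estimator is efficient unless $d\to\infty$. For fixed $d$, the limit law of every regular order-free estimator has second moment at least $\operatorname{tr}I^{-1}+c/(1+d)$.
\end{enumerate}
\end{theorem}

Thus, for $d\ge1$, the smallest excess variance among regular order-free estimators has order $1/d$, and $\check\theta$ attains this order. The proofs are in Appendix~\ref{proofs}.

\section{Case Study}\label{case}

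We apply the theory, without simulation, to the numerical example of \citet{pan26}. Two first-stage modules of rate $0.2$ feed one module with $\mu=0.5$, and both kernels equal $0.09e^{-0.3x}$. This is the architecture of Theorem~\ref{t2}(b).

Since the parents are Poisson, $r^\circ$ is independent of $\lambda^\circ$. Their means are $0.12e^{-0.3t}$ and $0.62-0.12e^{-0.3t}$. Jensen's inequality and the bound $\lambda^\circ\ge0.5$ give
\[
0.71<\frac{\log(0.62/0.5)}{0.3}\le b_1\le\frac{0.12}{0.3\cdot0.5}=0.8 .
\]
Each cut between long sub-windows therefore adds about three quarters of a unit to the expected score for $\mu$. In particular, the expected score of one sub-window does not tend to zero at $\theta_0$. The limiting identification condition of \citet{pan26} has to be read per unit time.

Their selection procedure returns $d=50$ for each $T$ that they examine, from $500$ to $5000$. By Theorem~\ref{t1}, no fixed length remains adequate for CLEM as $T$ grows. By Theorem~\ref{t3}, the projected estimator with $d=50$, or with any other fixed length, is asymptotically normal around the true value.

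\section{Conclusion}\label{concl}

CLEM needs $d\to\infty$ for consistency and $d\gg T^{1/2}$ for efficiency. The same sub-windows permit consistency once $d\gg T^{-1/3}$ and efficiency once $d\to\infty$, and no order-free method can weaken these conditions in general.

Several problems remain. First, Theorem~\ref{t2}(b) is a worst-case statement, and particular architectures or parameter values may allow shorter sub-windows. Second, Theorem~\ref{t3} determines the order of the unavoidable loss but not its constant. Third, Theorem~\ref{t1} concerns the maximizer of the composite likelihood, and does not show that the EM iterations reach it. Finally, the projection uses exponential kernels and the absence of feedback between stages.

\appendix
\numberwithin{equation}{section}

\section{Appendix: Preliminary Lemmas}

Constants $c,C,p>0$ may change from line to line. They do not depend on $K$, $d$, $t$ or $\theta\in\Theta$. Let $\mathcal U$ be the $\sigma$-field of all stages before that of $N$, and put $d\tilde N=dN-\lambda\,dt$. Integrals over time without limits are over $[0,T)$.

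We use the cluster representation of \citet{ho}. Along each edge, an event has a Poisson$(\alpha/\beta)$ number of children, with independent Exp$(\beta)$ delays. A primary error and its descendants form a \emph{family}. The number of generations is bounded, so the family size has all moments. The families form a Poisson process, with root times in $[0,\infty)$ under $\PP$ and in $\mathbb R$ under $\PP_*$. This couples the two laws. The \emph{extra} events, whose roots are negative, have mean density at most $Ce^{-c\max(u,0)}$ at time $u$.

We also use the Poincar\'e inequality \citep[Theorem 18.7]{lp}. If $F$ is a square-integrable function of a Poisson process with intensity measure $\varpi$, and $D_xF$ is the change caused by adding the point $x$, then
\begin{equation}\label{poin}
\Var F\le\int\E|D_xF|^2\,\varpi(dx).
\end{equation}
Summing over a basis extends this to $F$ with values in a separable Hilbert space.

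\begin{lemma}\label{mom}
Under $\PP$ and $\PP_*$, the factorial moment measure of each order of the events of the system has a bounded density. The bound is uniform when the $\mu$'s and $\alpha$'s are bounded above and the $\beta$'s are bounded away from zero.
\end{lemma}

\begin{proof}
The claim holds for the first stage. Suppose it holds jointly for all stages before a given one. Conditioning on those stages replaces the points $t_i$ of the given stage by the product of their intensities. Expand this product as a sum over upstream events, and group the terms according to which events coincide. An upstream event that is already an argument of the moment measure contributes a bounded factor. Each other distinct event is integrated against a product of bounded integrable kernels. The induction hypothesis bounds every term.
\end{proof}

For a nonempty set $\cA$ of at most three times and a configuration $\omega$ of events, put
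\[
\delta_\cA(u)=\operatorname{dist}(u,\cA),\qquad Y_\cA(\omega)=1+\sum_{u\in\omega}e^{-c\delta_\cA(u)} .
\]
By Lemma~\ref{mom}, each moment of $Y_\cA$ is bounded uniformly in $\cA$. Call a functional $\xi$ \emph{local at $\cA$} if, for all $\omega$ and any added event $u$,
\[
|\xi(\omega)|\le CY_\cA^p,\qquad |\xi(\omega+u)-\xi(\omega)|\le CY_\cA^p\,e^{-c\delta_\cA(u)} .
\]
We also require continuity under increasing limits of configurations with $Y_\cA<\infty$. This holds by dominated convergence for all functionals below. Decreasing $c$ preserves locality, and we have two rules.
\begin{itemize}
\item[(L1)] Sums and products of functionals local at $\cA$ are local at $\cA$. So are $1/\xi$ and $\log\xi$ if $\xi\ge c$.
\item[(L2)] If $\xi_t$ is local at $t$ and $\gamma>0$ is fixed, then $e^{-\gamma|t-t'|}\xi_t$ is local at $t'$. So is its integral in $t$ over any interval.
\end{itemize}
For (L2), use $Y_t\le e^{c|t-t'|}Y_{t'}$ and take $(p+1)c\le\gamma/2$.

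The intensities $\lambda_\theta(t)$ and $\bl_\theta(t)$ and their $\theta$-derivatives are local at $t$. Fix a small $\gamma>0$, and put $\varepsilon(t)=e^{-\gamma(t-a_k)}$ on $W_k$. For each order of derivative $n\ge0$,
\begin{equation}\label{edge}
|\nabla^nr_\theta(t)|\le C\varepsilon(t)Y_t,\qquad \int\varepsilon\,dt\le CT/d .
\end{equation}

\begin{lemma}\label{var}\leavevmode
\begin{enumerate}
\item[(a)] If $\xi_i$ is local at $\cA_i$ and $w$ is a finite measure on the index set, then
\[
\Var\int\xi_i\,w(di)\le C\int_{\mathbb R}\Big(\int e^{-c\delta_{\cA_i}(s)}w(di)\Big)^2ds .
\]
In particular, $\Var\int w(t)\xi_t\,dt\le C\int w^2dt$ if $\xi_t$ is local at $t$.
\item[(b)] If $\xi_t$ is local at $t$ and commutes with time shifts by $d$, then $T^{-1}\int\xi_t\,dt-\av\xi$ is $O(T^{-1/2})$ in $L^2$, and its mean is $O(T^{-1})$.
\item[(c)] If moreover $\xi_t$ is real and $\mathcal U$-measurable, then $\E(\int\xi\,d\tilde N)^2=\int\E[\xi^2\lambda]\,dt$. The variable $T^{-1/2}\int\xi\,d\tilde N$ has a bounded fourth moment, and its characteristic function at $x$ is $\exp(-x^2\av{\xi^2\lambda}/2)+o(1)$.
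\end{enumerate}
\end{lemma}

\begin{proof}
(a) Add a family with root time $s$ and offsets $o_1,\dots,o_n$, one event at a time. This changes $\xi_i$ by at most $C(Y_{\cA_i}+n)^p\sum_le^{-c\delta_{\cA_i}(s+o_l)}$. By the Minkowski and Cauchy--Schwarz inequalities, the change in the integral has second moment at most
\[
Cn^{2p+1}\sum_l\Big(\int e^{-c\delta_{\cA_i}(s+o_l)}w(di)\Big)^2 .
\]
Integrate over $s$ and over the family, and apply \eqref{poin}. The special case follows from Young's convolution inequality.

(b) Let $\omega\subset\omega_*$ be the coupled configurations, and put $R=Y_t(\omega_*)-Y_t(\omega)$. Then $\E R\le Ce^{-ct}$ and $|\xi_t(\omega_*)-\xi_t(\omega)|\le CY_t(\omega_*)^{p+1/2}R^{1/2}$. Hence $|\E\xi_t-\E_*\xi_t|\le Ce^{-ct}$. This bounds the mean, and (a) bounds the variance.

(c) Given $\mathcal U$, the process $N$ is Poisson, so $\xi$ need not be predictable. The integral is conditionally centered, with $n$th cumulant $\int\xi^n\lambda\,dt$ for $n\ge2$. This gives the moments. The conditional characteristic function of the scaled integral is
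\[
\exp\Big\{-\frac{x^2}{2T}\int\xi^2\lambda\,dt+O\Big(T^{-3/2}\int|\xi|^3\lambda\,dt\Big)\Big\}.
\]
Apply (b) and bounded convergence.
\end{proof}

\begin{lemma}\label{ident}
Let $W$ be a bounded interval whose interior contains an event of each parent, all events being distinct. Let $\varphi_1,\dots,\varphi_M$ be entire. If $\sum_j\sum_{u\in N_j\cap W,\,u<t}\varphi_j(t-u)$ agrees almost everywhere on $W$ with an entire function, then every $\varphi_j$ is zero.
\end{lemma}

\begin{proof}
Just before and just after an event $u$ of parent $j$, the sum is given by two entire functions that differ by $\varphi_j(\cdot-u)$. Both coincide with the given entire function.
\end{proof}

The hypothesis on $W$ holds with positive probability for every interval of positive length.

The last lemma is a variant of the permutation mixture bound of \citet{hn}; see also \citet{roos}. We follow their method of orthogonal expansion and elementary symmetric polynomials. We include the proof because our reference law is not the average of the given laws.

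\begin{lemma}\label{shuffle}
Take $K$ independent observations with densities $1+\psi_k$ relative to a probability measure $P_0$. With norms in $L^2(P_0)$, put
\[
\kappa=\frac1K\Big(\Big\|\sum_k\psi_k\Big\|^2+\sum_k\|\psi_k\|^2\Big).
\]
After a uniformly random permutation, their joint law is within $7\sqrt\kappa$ of $P_0^{\otimes K}$ in total variation.
\end{lemma}

\begin{proof}
The permuted density is $\sum_{S\subset\{1,\dots,K\}}u_{|S|}(x_S)$. Here $u_l(x_1,\dots,x_l)$ is the average of $\prod_i\psi_{k_i}(x_i)$ over distinct $k_1,\dots,k_l$. Each $\psi_k$ has mean zero, so the terms are orthogonal.

Let $z_1,\dots,z_K$ be circular complex Gaussian variables with $\E z_k\bar z_{k'}=\langle\psi_k,\psi_{k'}\rangle$, and let $\sigma_l$ be their $l$th elementary symmetric polynomial. By Wick's formula, the chi-square divergence from $P_0^{\otimes K}$ is
\[
\chi^2=\sum_{l=1}^K\binom Kl\|u_l\|^2=\sum_{l=1}^K\frac{\E|\sigma_l|^2}{l!\binom Kl}.
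\]
Put $R=|\sum_kz_k|^2+\sum_k|z_k|^2$. For complex $y$ we have $|\prod_k(1+yz_k)|^2\le\exp(2|y|\sqrt R+|y|^2R)$. Cauchy's estimate on the circle $|y|^2=l/R$ gives $|\sigma_l|^2\le(e^3R/l)^l$. Minkowski's inequality gives $\E R^l\le l!(K\kappa)^l$. Since $\binom Kl\ge(K/l)^l$, we obtain $\chi^2\le\sum_{l\ge1}(e^3\kappa)^l$. If $e^3\kappa\le1/2$, use $\operatorname{TV}\le\sqrt{\chi^2}$. Otherwise $7\sqrt\kappa>1$.
\end{proof}

\section{Appendix: Proofs of the Statistical Properties}\label{proofs}

\subsection{Proof of Theorem~\ref{t1}}

\noindent\textbf{Uniform approximation.} Write
\[
\ell_{CL}(\theta)=\int\log\bl_\theta\,d\tilde N+\int(\lambda\log\bl_\theta-\bl_\theta)\,dt,\qquad
L(\theta)=\E_*[\lambda(0)\log\lambda_\theta(0)-\lambda_\theta(0)] .
\]
Apply Lemma~\ref{var}(b,c) to each $\theta$-derivative, and then Sobolev's inequality on $\Theta$. This gives the first bound below. The second follows from \eqref{edge}, and the third from locality:
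\begin{equation}\label{unif}
\|T^{-1}\ell_{CL}-L_d\|_{C^3(\Theta)}=O_p(T^{-1/2}),\quad
\|L_d-L\|_{C^3(\Theta)}\le C/d,\quad \|L_d\|_{C^3(\Theta)}\le C .
\end{equation}

\noindent\textbf{Identification.} We have $L(\theta_0)-L(\theta)=\E_*[\lambda_\theta-\lambda-\lambda\log(\lambda_\theta/\lambda)]\ge0$. By stationarity, equality forces $\lambda_\theta=\lambda$ almost everywhere on $[0,1]$, almost surely. Events before time $0$ contribute an entire function there. Lemma~\ref{ident}, applied to the differences of the kernels, shows that the $\alpha_j$ and $\beta_j$ agree. Then $\mu$ agrees too, so $\theta_0$ is the unique maximizer of $L$.

For $v=(v_0,\dots,v_{2M})$,
\begin{equation}\label{dir}
v^\top\nabla\lambda(t)=v_0+\sum_j\sum_{u\in N_j,\,u<t}\{v_j-\alpha_jv_{M+j}(t-u)\}e^{-\beta_j(t-u)} .
\end{equation}
If $v^\top Iv=0$, this vanishes almost everywhere. Lemma~\ref{ident} and $\alpha_j>0$ then give $v=0$. Hence $I=-\nabla^2L(\theta_0)$ is positive definite.

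\medskip\noindent\textbf{Part (a).} If $d\to\infty$, consistency follows from \eqref{unif} and identification. Otherwise $d$ is bounded along a subsequence. There $\E_*r(t)\ge c$ on $[0,d)$, and $\E_*[r/\bl]\ge(\E_*r)^2/\E_*[r\bl]\ge c$. Thus $\partial_\mu L_d(\theta_0)=\av{r/\bl}\ge c$. By \eqref{unif}, with probability tending to one, $\partial_\mu\ell_{CL}>0$ on a fixed ball around $\theta_0$. That ball contains no maximizer, and indeed no root of the composite score.

\medskip\noindent\textbf{Part (b).} For large $d$, \eqref{unif} places all maximizers of $L_d$ in a small ball around $\theta_0$ on which $L_d$ is strongly concave. So $\theta_d$ is unique and $\theta_d-\theta_0=O(1/d)$. On $[0,d)$ we have $\bl=\lambda^\circ$. Therefore \eqref{edge} shows that $b$ is finite and that
\[
\nabla L_d(\theta_0)=\av{r\nabla\bl/\bl}=\{b+O(e^{-cd})\}/d .
\]
Taylor's formula gives $0=\nabla L_d(\theta_d)=b/d-I(\theta_d-\theta_0)+O(d^{-2})$.

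\medskip\noindent\textbf{Part (c).} Put $h_t=\nabla\log\bl_{\theta_d}(t)$ and $\xi_t=h_t\{\lambda(t)-\bl_{\theta_d}(t)\}$. Then
\[
\nabla\ell_{CL}(\theta_d)-\dot\ell=\int(h-\nabla\log\lambda)\,d\tilde N+\int\xi\,dt .
\]
Let $w(t)^2=\varepsilon(t)+1/d$. By \eqref{edge} and (b), both integrands are bounded by $Cw(t)^2Y_t^p$. Hence the first integral has second moment at most $CT/d$.

The second integral has mean $O(1)$, because $\av\xi=\nabla L_d(\theta_d)=0$. Adding an event $u$ changes $\xi_t$ by at most $CY_t^p\min\{w(t)^2,e^{-c|t-u|}\}$. Bounding the minimum by the geometric mean shows that $\xi_t/w(t)$ is local. By Lemma~\ref{var}(a), the second integral has variance at most $CT/d$.

Thus $\nabla\ell_{CL}(\theta_d)=\dot\ell+o_p(\sqrt T)$. By (a) and \eqref{unif}, with probability tending to one,
\[
0=\nabla\ell_{CL}(\hat\theta)=\nabla\ell_{CL}(\theta_d)-T\{I+o_p(1)\}(\hat\theta-\theta_d).
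\]
Lemma~\ref{var}(c) gives $\dot\ell/\sqrt T\Rightarrow\mathcal N(0,I)$, and (c) follows.

Finally, efficiency requires $d\to\infty$ by (a). It is then equivalent to $\sqrt T(\theta_d-\theta_0)\to0$. Since $b\ne0$, this means $\sqrt T/d\to0$. \qed

\subsection{Proof of Theorem~\ref{t2}}

\noindent\textbf{Part (a).} All constants here are uniform over compact parameter sets. In the coupling, $A_{ji}$ takes the same value under both laws unless an extra event in $[0,\infty)$ lies within $\eta$ of another event. For any $x>0$, this has probability at most $Ce^{-cx}+C(x+1)\eta$ by Lemma~\ref{mom}. Since $\eta\to0$, we may work under $\PP_*$.

\emph{Mean.} Let $\lambda_l$ denote the intensity of parent $l$, and put $R_{lj}(y)=\E_*[\lambda_l(y)\lambda_j(0)]$. Conditioning on $\mathcal U$ shows that $\E_*[N(dt)N_j(du)]=\rho_j(t-u)\,dt\,du$, where
\[
\rho_j(y)=\nu_j\alpha_je^{-\beta_jy}\mathbf 1\{y>0\}+\mu\nu_j+\sum_l\alpha_lg_{lj}(y),\qquad
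g_{lj}(y)=\int_0^\infty e^{-\beta_lx}R_{lj}(y-x)\,dx .
\]
For $y<y'$, the difference $|\lambda_l(y')-\lambda_l(y)|$ is at most $C(y'-y)Y_y$ plus $C$ times the number of events in $[y,y')$. Lemma~\ref{mom} then shows that $R_{lj}$ is bounded and Lipschitz. Therefore $g_{lj}'=R_{lj}-\beta_lg_{lj}$ is Lipschitz, and $g_{lj}$ is affine on $[-\eta,\eta]$ up to $O(\eta^2)$.

Both $\phi_0$ and $\phi_1$ are orthogonal to affine functions on $[-1,1]$. Their integrals against $(1,x)$ over $[0,1]$ are $(1,0)$ and $(0,-1)$, respectively. Pairs at lag $y$ inside one sub-window have measure $(d-|y|)\,dy$, so $\E_*A_{ji}=\int\phi_i(x)\rho_j(\eta x)\,dx$. It follows that
\[
\E_*A_{j0}=\nu_j\alpha_j+O(\eta^2),\qquad \E_*A_{j1}=\eta\nu_j\alpha_j\beta_j+O(\eta^2).
\]

\emph{Variance.} The variable $T\eta A_{ji}$ is a sum of bounded terms over pairs at distance at most $\eta$. Add a family of size $n$. Nothing changes unless a member lies in $[0,T)$, which confines the root time to a set of measure at most $nT$. By Lemma~\ref{mom}, the number of close pairs with one new and one old event has second moment at most $Cn^2\eta$. There are at most $n^2$ close pairs within the family. Given its tree, the probability that there is one is at most $Cn^2\eta$, because the difference of two offsets contains an independent exponential delay. So \eqref{poin} gives $\Var(T\eta A_{ji})\le CT\eta$.

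Also by \eqref{poin}, $\hat\nu$ and $\hat\nu_j$ have errors $O_p(T^{-1/2})$. Since $\nu=\mu+\sum_j\nu_j\alpha_j/\beta_j$, we conclude that $\tilde\theta-\theta_0=O_p(\eta+(T\eta^3)^{-1/2})$. This is the stated bound.

\medskip\noindent\textbf{Part (b).} Constants now depend only on $\mu$, the first-stage rate and $\mathcal B$. We may assume that $T$ is large, so $d$ is small. The laws $\PP$ and $\PP_*$ on $[0,T)$ differ by at most $C\alpha$ in total variation, so we work under $\PP_*$. We first compare the unordered sub-windows with independent ones.

\emph{Step 1: conditional independence.} Call a child \emph{exported} if it falls in a later sub-window than the event that caused it. An event of $N_j$ at offset $x\in[0,d)$ has a Poisson number of exported children, with mean $m_j(x)=(\alpha/\beta_j)e^{-\beta_j(d-x)}$. Measured from the end of the sub-window, their delays are independent Exp$(\beta_j)$ variables, independent of $x$. The quotient and remainder of each such delay on division by $d$ are independent.

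The \emph{skeleton} is the Poisson process with one point for each first-stage event that exports. The point records the module, the sub-window, the number $n\ge1$ of exports, and the sub-windows that receive them. It records no offsets.

Split the content of a sub-window into \emph{pieces}. A piece is either a first-stage event together with its children in that sub-window, or a second-stage event not caused from within that sub-window. A piece is \emph{linked} if it is an exported child or contains an event that exports. We regard a sub-window as the set of its pieces, without showing which are linked.

Given the skeleton, the unlinked pieces form independent Poisson processes in the different sub-windows. Their common intensity measure $\Lambda$ has mass at most $Cd$. It gives rate $\mu$ to single second-stage events, and rate $\nu_je^{-m_j(x)}\ge c$ to events of $N_j$. The linked pieces are independent of these processes and of each other. An exported child has offset density proportional to $e^{-\beta_jx}$. An event with $n$ exports has offset density proportional to $e^{-m_j(x)}m_j(x)^n$, and its children within the sub-window have the same conditional law as under $\Lambda$. So the sub-windows are conditionally independent. Moreover, each linked piece has density at most $C/d$ relative to $\Lambda$, except possibly for events with $n>1/d$ exports.

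\emph{Step 2: truncation.} Let $z_k$ be the number of linked pieces in $W_k$. By Lemma~\ref{mom}, $\PP_*(z_k\ge i)\le Cd^i$ for $i\le7$. Delete the linked pieces from every sub-window that has $z_k\ge7$ or contains an event with more than $1/d$ exports. A given sub-window is affected with probability at most $Cd^7$.

Let $Q_0$ be the law of a Poisson process with intensity $\Lambda$. Let $f_k$ be the density relative to $Q_0$ of the modified sub-window, given the skeleton. If no linked piece remains, then $f_k=1$. Suppose that $z\le6$ remain. By the Mecke formula, $f_k(X)$ is the sum, over ordered $z$-tuples of distinct pieces of $X$, of the product of the $z$ densities from Step 1. Hence $f_k(X)\le(C|X|/d)^z$, where $|X|$ is the number of pieces. Under $f_k$, the variable $|X|-z$ is Poisson with bounded mean. In all cases, therefore,
\begin{equation}\label{fk}
\|f_k\|_{L^2(Q_0)}^2\le Cd^{-\min(z_k,6)},\qquad\text{and}\qquad \E_*d^{-\min(z_k,6)}\le C .
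\end{equation}
The marginal density $\bar f=\E_*f_k$ does not depend on $k$, and $\bar f\ge\PP_*(z_k=0)\ge1/2$. Put $P_0=\bar fQ_0$ and $\psi_k=f_k/\bar f-1$.

\emph{Step 3: comparison with independent sub-windows.} Add a skeleton point with $n$ exports. It changes $f_k$ in at most $n+1$ sub-windows. If $W_k$ gains $i$ linked pieces, \eqref{fk} gives $\E_*\|Df_k\|^2_{L^2(Q_0)}\le Cd^{-\min(i,6)}$. The sub-window of the exporting event gains one piece. Each export falls in a given sub-window with probability at most $Cd$. So the expected number of sub-windows that receive at least $i$ exports is at most $n^i(Cd)^{i-1}$. After averaging over the destinations,
\[
(n+1)\sum_{k\in\mathbb Z}\E_*\|Df_k\|_{L^2(Q_0)}^2\le Cn^7/d .
\]
Skeleton points with $n$ exports have intensity at most $Cd(C\alpha)^n/n!$ per sub-window. Use \eqref{poin}, the Cauchy--Schwarz inequality and shift invariance. For every finite set $\mathcal K$ of indices, we get
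\[
\E_*\Big\|\sum_{k\in\mathcal K}\psi_k\Big\|^2_{L^2(P_0)}
\le2\,\E_*\Big\|\sum_{k\in\mathcal K}(f_k-\bar f)\Big\|^2_{L^2(Q_0)}
\le C|\mathcal K|\sum_{n\ge1}\frac{n^7(C\alpha)^n}{n!}\le C\alpha|\mathcal K| .
\]
Taking singletons and $\mathcal K=\{1,\dots,K\}$ gives $\E_*\kappa\le C\alpha$ in Lemma~\ref{shuffle}. Apply that lemma given the skeleton, and average. The permuted modified sub-windows are within $C\sqrt\alpha$ of $P_0^{\otimes K}$. Undoing the deletion on both sides costs at most $CKd^7=CTd^6\le CT^{-1/5}$. Now forget the division into pieces. We find that $Q$ is within $C(\sqrt\alpha+T^{-1/5})$ of the law of $K$ independent stationary sub-windows, unordered. The same holds for $Q'$ with its own parameter.

\emph{Step 4: one sub-window.} The first-stage rates are equal, so the inherited intensity has the same law under both parameters. It is independent of the first-stage events in the sub-window, whose law is also the same. Condition on both, and let $n$ be the number of those events. The second stage is then Poisson. Its two intensities $\lambda,\lambda'$ are at least $\mu$ and differ by at most $\alpha|\beta_1-\beta_2|dn$. The conditional Kullback--Leibler divergence is at most $\int_0^d(\lambda-\lambda')^2/\lambda'\,dt$. Since $\E_*n^2\le Cd$, the divergence for one sub-window is at most $C\alpha^2|\beta_1-\beta_2|^2d^4$. Multiply by $K=T/d$ and apply Pinsker's inequality. Together with Step 3, this proves \eqref{tv}.

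If $Td^3$ is bounded along a subsequence, then eventually $d\le T^{-1/5}$ along it. Fix $\beta_1\ne\beta_2$, and choose $\alpha$ so small that eventually $\operatorname{TV}(Q,Q')\le1/2$. An order-free estimator consistent at both parameters would force $\operatorname{TV}(Q,Q')\to1$. \qed

\subsection{Proof of Theorem~\ref{t3}}

\noindent\textbf{Part (a).} \emph{The weights.} The basis $\mathbf e_\beta(x)$ and its $\beta$-derivatives are bounded by $Ce^{-cx}$. By (L1) and (L2), $G_k$, $B_k$ and their derivatives are local at $a_k$. On $[a_k,a_k+d_0)$ we have $\bl_\theta\le CY_{a_k}$. Also, $\int_0^{d_0}\mathbf e_\beta\mathbf e_\beta^\top dx$ is continuous and positive definite on the compact set $\Theta$. Hence $\|G_k^{-1}\|\le CY_{a_k}$. The identity $G'^{-1}-G^{-1}=G'^{-1}(G-G')G^{-1}$ shows that $G_k^{-1}$ is local too. By (L2) again, $H_\theta(t)$ and its derivatives are local at $t$. With \eqref{edge}, we also get
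\begin{equation}\label{Hh}
|H(t)-\nabla\log\lambda(t)|\le C\varepsilon(t)Y_t^p .
\end{equation}
Consequently $J_d=I+O(1/d)$ and $\Sigma_d=I+O(1/d)$.

\emph{Nondegeneracy.} The definition of $H$ is a weighted least squares projection, so
\[
d\,v^\top J_dv=\E_*\min_{f\in\mathcal V_\beta}\int_0^d\frac{(v^\top\nabla\lambda^\circ-f)^2}{\lambda^\circ}\,dt .
\]
The right side is nondecreasing in $d$. If it vanishes, then \eqref{dir} and Lemma~\ref{ident} give $v_1=\dots=v_{2M}=0$. Then $v_0=0$, since $\mathcal V_\beta$ contains no nonzero constant. Thus $J_d\succeq(d_0/d)J_{d_0}\succ0$. Since $J_d\to I$ and $\lambda\ge\bl$, we have $\Sigma_d\succeq J_d\succeq c\,\mathrm{Id}$ for all $d\ge d_0$. So $V_d$ and its inverse are bounded, and $V_d=I^{-1}+O(1/d)$.

\emph{The scoring steps.} On every sub-window, $H_\theta$ is orthogonal to $\mathcal V_\beta$ in $L^2(dt)$. That space contains $r_\theta$ and the coordinates of $\nabla r_\theta$ and of $\bl_\theta H_\theta-\nabla\bl_\theta$. This gives two exact identities involving the \emph{full} intensity:
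\[
U(\theta)=\int H_\theta\,(dN-\lambda_\theta\,dt),\qquad \hat J(\theta)=\int H_\theta\nabla\lambda_\theta^\top dt .
\]
In particular $U(\theta_0)=\int H\,d\tilde N$ and $\nabla U(\theta_0)=\int\nabla H\,d\tilde N-\hat J(\theta_0)$. By Lemma~\ref{var}, both stochastic integrals are $O_p(\sqrt T)$, and $\hat J(\theta_0)=TJ_d+O_p(\sqrt T)$. As in \eqref{unif}, $\nabla^2U$ and $\nabla\hat J$ are $O_p(T)$ uniformly on $\Theta$. By Taylor's formula, \eqref{step} maps a point at distance $x=o_p(1)$ from $\theta_0$ to
\[
\theta_0+J_d^{-1}U(\theta_0)/T+O_p(x^2+T^{-1}).
\]
Theorem~\ref{t2}(a) gives $x=O_p(T^{-1/5})$ at the start, and so $x=O_p(T^{-2/5})$ after one step. After two steps,
\[
\sqrt T(\check\theta-\theta_0)=J_d^{-1}T^{-1/2}\int H\,d\tilde N+O_p(T^{-3/10}).
\]
Lemma~\ref{var}(c) gives the normal limit. By \eqref{Hh}, $\E|U(\theta_0)-\dot\ell|^2\le CT/d$, which gives efficiency when $d\to\infty$.

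Taking $K=1$ in \eqref{unif} gives local asymptotic normality:
\begin{equation}\label{lan}
\ell(\theta_0+h/\sqrt T)-\ell(\theta_0)=h^\top\dot\ell/\sqrt T-h^\top Ih/2+o_p(1).
\end{equation}
For fixed $d$, the vectors $\sqrt T(\check\theta-\theta_0)$ and $\dot\ell/\sqrt T$ are jointly asymptotically normal, with cross-covariance $J_d^{-1}\av{H\nabla\lambda^\top}=\mathrm{Id}$. Regularity follows from Le Cam's third lemma.

\medskip\noindent\textbf{Part (b).} We construct variables that are orthogonal to every order-free statistic but correlated with the score. Put $\bar d=d\lceil1/d\rceil\in[1,1+d]$ and $n=\lfloor T/\bar d\rfloor\ge2$. For $1\le k<n$, let $\tau=\tau_k$ exchange $[(k-1)\bar d,k\bar d)$ and $[k\bar d,(k+1)\bar d)$ by translation, for all modules at once. Let $\cA_k$ be the set of the three endpoints. Order-free statistics are invariant under $\tau$, because $\bar d$ is a multiple of $d$.

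\emph{Step 1: orthogonality.} Let $\pi$ be the exponential of the sum of the true log-likelihoods of all modules. It is the density of the data relative to Lebesgue measure on finite configurations, a measure preserved by $\tau$. Let $\dot\ell_1=\int dN/\lambda-T$ be the score for $\mu$, and set
\[
\Gamma_k=\dot\ell_1-\dot\ell_1\circ\tau,\qquad
\Delta_k=\log\frac{\pi\circ\tau}{\pi},\qquad
F_k=\frac{\Gamma_k}{1+e^{-\Delta_k}} .
\]
The weight in $F_k$ is the acceptance probability of \citet{barker}. The function $\pi/(1+e^{-\Delta_k})$ is $\tau$-invariant, whereas $\Gamma_k\circ\tau=-\Gamma_k$. Changing variables by $\tau$ gives, for every real square-integrable order-free $Z$,
\begin{equation}\label{orth}
\E[F_kZ]=0,\qquad \E[F_k\dot\ell_1]=\frac12\,\E\frac{\Gamma_k^2}{1+e^{-\Delta_k}} .
\end{equation}
The required integrability follows from the next step.

\emph{Step 2: locality.} For any module, let $\lambda^\tau(t)$ be the intensity at time $\tau t$ computed from the exchanged data. Put $q=\lambda^\tau-\lambda$. Then
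\[
\Gamma_k=\int\Big(\frac1\lambda-\frac1{\lambda^\tau}\Big)dN,\qquad
\Delta_k=\sum_{\text{modules}}\Big(\int\log\frac{\lambda^\tau}\lambda\,dN-\int q\,dt\Big).
\]
Write $\delta=\delta_{\cA_k}$, and let $\beta_-$ be the smallest decay rate in the system. The set $\cA_k$ divides time into four intervals, and $\delta\circ\tau=\delta$. An event $u$ in the same interval as $t$ contributes nothing to $q(t)$. Otherwise both $|t-u|$ and $|\tau t-\tau u|$ are at least $\delta(t)+\delta(u)$, so the contribution is at most $Ce^{-\beta_-(\delta(t)+\delta(u))}$ in absolute value.

Up to sign, each integrand above is $q\int_0^1\varphi'(\lambda+xq)\,dx$, where $\varphi(y)$ is $1/y$, $\log y$ or $y$. The intensities are bounded below, so $\varphi'$ and $\varphi''$ are bounded. The integrand is therefore at most $CY_{\cA_k}e^{-\beta_-\delta(t)}$ in absolute value. Adding an event $u$ changes it by at most
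\[
CY_{\cA_k}e^{-\beta_-\delta(t)}\big(e^{-\beta_-\delta(u)}+e^{-\beta_-|t-u|}\big)
\le CY_{\cA_k}e^{-\beta_-(\delta(t)+\delta(u))/2}.
\]
Sum or integrate over $t$, and include the term of the new event itself. This shows that $\Gamma_k$ and $\Delta_k$ are local at $\cA_k$. So is $F_k$, because the logistic function is bounded and Lipschitz. Since $\E F_k=0$ and $\bar d\ge1$, Lemma~\ref{var}(a) gives
\begin{equation}\label{sumF}
\E\Big(\sum_{k<n}F_k\Big)^2\le Cn .
\end{equation}

\emph{Step 3: nondegeneracy.} Let $t\in[k\bar d,k\bar d+1)$. Then $\lambda^\tau(t)$ does not depend on events in $[k\bar d-1,k\bar d)$. Condition on the stages before the parents, and on all parent events except those of $N_1$ in that interval. The remaining events are Poisson with intensity $\lambda_1\ge c$. Therefore
\[
\E q(t)^2\ge\E\int_{k\bar d-1}^{k\bar d}\alpha_1^2e^{-2\beta_1(t-u)}\lambda_1(u)\,du\ge c .
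\]
The conditional variance given $\mathcal U$ and the Cauchy--Schwarz inequality now give
\[
\E\Gamma_k^2\ge\int_{k\bar d}^{k\bar d+1}\E\frac{q^2}{\lambda(\lambda^\tau)^2}\,dt
\ge\int_{k\bar d}^{k\bar d+1}\frac{(\E q^2)^2}{\E[q^2\lambda(\lambda^\tau)^2]}\,dt\ge c .
\]
The moments of $\Gamma_k$ and $\Delta_k$ are bounded. So $\E[\Gamma_k^2;|\Delta_k|\le x]\ge c/2$ for a large constant $x$, and \eqref{orth} gives $\E[F_k\dot\ell_1]\ge c$. By \eqref{orth} and \eqref{sumF},
\[
c(n-1)\le\E\Big[(\dot\ell_1-Z)\sum_{k<n}F_k\Big]\le C\sqrt n\,\{\E(\dot\ell_1-Z)^2\}^{1/2}.
\]
Hence $\E(\dot\ell_1-Z)^2\ge cT/(1+d)$. For a vector statistic $Z$, apply this to the first coordinate of $\sqrt T\,IZ$. This proves \eqref{loss}, which is trivial if $Z$ is not square-integrable.

\emph{Step 4: limit laws.} Let $\theta_T$ be order-free. Put $\zeta_T=\sqrt T(\theta_T-\theta_0)$ and $\zeta^*_T=I^{-1}\dot\ell/\sqrt T$. Suppose that $(\zeta_T,\zeta_T^*)\Rightarrow(\zeta,\zeta^*)$ along a subsequence on which $d\le d_1$. Let $\Pi_x$ be the projection onto the ball of radius $x$. Apply \eqref{loss} to $\Pi_x\zeta_T$. The fourth moment of $\zeta_T^*$ is bounded, so $\E|\Pi_x\zeta-\zeta^*|^2\ge c/(1+d_1)$. Since $|\Pi_x\zeta-\zeta^*|\le|\zeta-\zeta^*|+|\Pi_x\zeta^*-\zeta^*|$, letting $x\to\infty$ gives
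\[
\E|\zeta-\zeta^*|^2\ge c/(1+d_1).
\]
Efficiency would give $\zeta=\zeta^*$, so it is impossible unless $d\to\infty$.

Finally, let $d$ be fixed and $\theta_T$ regular. A joint subsequential limit exists by tightness, and we use the argument of \citet{hajek}. By \eqref{lan} and regularity,
\[
\E\exp\{ix^\top(\zeta-h)+h^\top I\zeta^*-h^\top Ih/2\}=\E e^{ix^\top\zeta}
\]
for all real $h$, and hence by analyticity for complex $h$. The choice $h=iI^{-1}(y-x)$ shows that $\E\exp\{ix^\top(\zeta-\zeta^*)+iy^\top\zeta^*\}$ is a function of $x$ times a function of $y$. So $\zeta-\zeta^*$ is independent of $\zeta^*$, and
\[
\E|\zeta|^2=\operatorname{tr}I^{-1}+\E|\zeta-\zeta^*|^2\ge\operatorname{tr}I^{-1}+c/(1+d).
\]
This completes the proof. \qed

\end{document}
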